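# Gamma-funnels and adaptive search with polynomial feedback

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper shows that a random search of an infinite dimensional Banach space cannot be made to approach every target at a prescribed rate by giving it exact polynomial information about the target, when the degrees are bounded in advance. Let $B$ be a real, separable, infinite dimensional Banach space. Let $Y_1,Y_2,\ldots$ be random points of $B$, let $\lambda_n$ be positive integers growing as fast as one likes, and put

$$R_n(\theta)=\min_{i\le\lambda_n}|Y_i-\theta|.$$

Millar (1988, Theorem 1) proved that if the $Y_i$ are i.i.d. and $\gamma>0$, then the unit ball contains infinitely many points $\theta_j$ such that

$$\liminf_{n\to\infty}\ \inf_j\ n^{\gamma}R_n(\theta_j)\ge1\quad\text{a.s.}\tag{1.1}$$

He also remarked that slower rates can replace $n^{-\gamma}$.

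An i.i.d. search learns nothing as it proceeds. A practical search evaluates some criterion and uses the result to decide where to look next. The law of the $Y_i$ then depends on $\theta$, so one can no longer hide $\theta$ in a region that the search seldom visits. Counting arguments also fail, because one exact real number can carry unlimited information.

Here the search may be randomized and fully adaptive. At stage $i$ it receives the *exact* value at $\theta$ of a polynomial of its choice, of degree at most $d_i$. It may also receive a coarse reply, such as the answer to an arbitrary question about $\theta$ with at most $d_i$ possible answers. The $d_i$ are fixed beforehand but may grow arbitrarily fast. Theorem 1 of section 3 states that, for any such search and any positive $r_n\to0$,

$$P_\theta\{R_n(\theta)/r_n\to\infty\}=1\quad\text{for all }\theta\text{ outside a Haar null set.}\tag{1.2}$$

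One compactly supported probability witnesses this for all these searches. The theorem also extends the simultaneous statement (1.1) to them, with limit $+\infty$ and with the $\theta_j$ uniformly close to any prescribed points.

Some restriction on exact replies is necessary. In Hilbert space, (1.2) covers searches that are told each distance $|Y_i-\theta|$ exactly. Theorem 2 shows that after an arbitrarily small change of norm, three exact distances *determine* any given $\theta$ in the unit ball, with probability as near to 1 as desired. Every space $B$ as above has an equivalent norm with this property.

The closest earlier results are of three kinds. Without feedback, Stinchcombe (2002) showed that a large class of approximation schemes attain a given rate only on a Haar null set. For adaptive *linear* measurements, lower bounds at individual points are due to Trojan and, under Gaussian measures, to Wasilkowski and Woźniakowski; see Traub, Wasilkowski and Woźniakowski (1988, chapter 10). Bounds for randomized linear measurements are in Heinrich (1992), Kunsch (2017), and Krieg, Novak and Ullrich (2026). For arbitrary *continuous* measurements, Ullrich (2026) and Gao and Gao (2026) give worst case lower bounds for deterministic methods. With exact replies these have no randomized analogue, since a single random continuous measurement locates a point of $R^m$ to any given accuracy with high probability (Krieg, Novak and Ullrich, 2027, Remark 5).

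The new feature of Theorem 1 is that the feedback is at once exact, nonlinear, adaptive and randomized. Its main ingredient is lemma 3.2: a fixed number of adaptive polynomial measurements of fixed degree yields asymptotically no correlation with a uniform random unit vector of high dimension. I know of no earlier result of this kind.

Section 2 defines the searches and gives statistical examples. Section 3 contains the theorems and their proofs, and needs only the definitions from section 2.

## 2. Searches with feedback and some statistical examples

Minimum distance and likelihood methods require the minimization of a criterion over a parameter set. At sample size $n$, the near-minimizers typically lie in a ball $\{y:|y-\theta|\le cn^{-\gamma}\}$ about an unknown point $\theta$. Millar calls this sequence of balls a $\gamma$-funnel of width $c$. A numerical search with $\lambda_n$ trial points is useful only if one of them falls in the $n$th ball. With $r_n=n^{-\gamma}$, the event in (1.2) says that for every width $c$ this happens only finitely often.

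A *polynomial of degree at most $d$* on $B$ is a real function whose restriction to each finite dimensional subspace is an ordinary polynomial of degree at most $d$.

**Definition 2.1.** A *search* starts from a random seed $H_0$ whose law does not depend on the target $\theta\in B$. At stage $i\ge1$, with history $H_{i-1}$, it proposes the point $Y_i=y_i(H_{i-1})$. It then receives an exact reply $Z_i=p_i(\theta,H_{i-1})\in R$ and a coarse reply $W_i$ with conditional law $Q_i(\cdot\mid\theta,H_{i-1})$. The new history is $H_i=(H_{i-1},Z_i,W_i)$. The seed and the $W_i$ take values in standard Borel spaces, and all maps and Markov kernels are Borel.

The search has *order* $(d_i)$ if there are Markov kernels $Q_i^0$ such that, for every $i$ and every history $h$,

$$p_i(\cdot,h)\text{ is a polynomial of degree at most }d_i,\tag{2.1}$$

$$Q_i(\cdot\mid\theta,h)\le d_i\,Q_i^0(\cdot\mid h)\quad\text{for all }\theta.\tag{2.2}$$

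Write $P_\theta$ for the law of the search when the target is $\theta$.

Any random sequence $Y_i$ whose law is free of $\theta$ is such a search: put the whole sequence in the seed. If only targets in the unit ball are of interest, it is enough to check (2.2) there, since one can take $Q_i=Q_i^0$ elsewhere.

**Example 2.1.** Let $B=L^p[0,1]$ with $p$ an even integer, and let

$$D(y,\theta)=\int_0^1(y-\theta)^p\,dt.$$

The case $p=2$ is a criterion of Cramér–von Mises type. Both $D$ and its directional derivatives in $y$ are polynomials in $\theta$ of degree at most $p$. Any method that obtains one such number at each stage is therefore a search of order $d_i\equiv p$. This includes simulated annealing, evolution strategies, and descent along adaptively chosen directions, all in exact arithmetic. A full gradient consists of infinitely many numbers and is not allowed; for $p=2$ it would reveal $\theta$.

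**Example 2.2.** A reply with values in $\{1,\ldots,d_i\}$ satisfies (2.2), with $Q_i^0$ uniform. This covers comparisons between values of an arbitrary Borel criterion, and rounded values of a bounded one. If a criterion bounded by $b_i$ in absolute value is observed with $N(0,\sigma_i^2)$ error, then (2.2) holds once $d_i\ge1+2b_i/(\sigma_i\sqrt{2\pi})$. A sample of $k$ independent observations satisfies (2.2) with $d_i\ge C^k$, provided their density with respect to a fixed probability is at most $C$ for all $\theta$. The search may resample such data in any way.

A Borel set $A\subset B$ is *Haar null* if some Borel probability $\nu$ satisfies $\nu(A-x)=0$ for every $x\in B$ (Christensen, 1972; Hunt, Sauer and Yorke, 1992). This is the usual substitute for Lebesgue measure zero in infinite dimensions. Such sets have empty interior. Compact subsets of $B$ are Haar null, so (1.2) does not rule out effective searches of a compact parameter set.

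## 3. Approaching a point by an adaptive sample

Throughout, $B$ is a real, separable, infinite dimensional Banach space. Fix sequences $(\lambda_n)$ and $(d_i)$ of positive integers, and positive numbers $r_n\to0$.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is a probability $\nu$, with compact support in $\{|\xi|\le\varepsilon\}$, having the following property. For every search of order $(d_i)$ and every $x\in B$,*

$$P_{x+\xi}\{R_n(x+\xi)/r_n\to\infty\}=1\quad\text{for }\nu\text{-almost every }\xi.$$

*In particular, (1.2) holds for every search of order $(d_i)$.*

*(b) For every search of order $(d_i)$ and all $x_1,x_2,\ldots$ in $B$, there are points $\theta_j$ with $|\theta_j-x_j|\le\varepsilon$ such that*

$$\lim_{n\to\infty}\ \inf_j\ R_n(\theta_j)/r_n=\infty\quad\text{a.s.}$$

*Here $R_n(\theta_j)$ is computed from a run of the search with target $\theta_j$, and the runs may be coupled in any way.*

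To recover (1.1), use Riesz's lemma to choose $x_j$ of norm $1/2$ with mutual distances at least $1/4$. Then apply (b) with $\varepsilon=1/10$ and $r_n=n^{-\gamma}$, using the same i.i.d. sequence in every run.

**Proof.** The following lemma deals with a single scale. Its proof comes after that of the theorem.

**Lemma 3.1.** *Let $N\ge1$ and $\delta>0$. There is a random vector $\eta$, with values in a compact subset of the closed unit ball of $B$, such that for every search of order $(d_i)$, every $x\in B$ and every $a>0$,*

$$E\Big[P_{x+a\eta}\big\{\min_{i\le N}|Y_i-(x+a\eta)|<a/4\big\}\Big]\le\delta.\tag{3.1}$$

We add up independent vectors of this kind. Superposing hard instances in this way is a familiar device; see Hinder and Jiang (2026) for a recent version in optimization.

*Step 1: construction of $\nu$.* For $k\ge1$ put $a_k=\varepsilon2^{-k}$ and

$$N_k=\max\big(\{1\}\cup\{\lambda_n:\sqrt{r_n}\ge a_{k+1}/4\}\big).$$

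This is finite because $r_n\to0$. Given $\delta>0$, take independent vectors $\eta_k$ from lemma 3.1, applied with $N_k$ and $\delta2^{-k}$. Let $\nu_\delta$ be the law of $\xi=\sum_ka_k\eta_k$. Then $|\xi|\le\varepsilon$. The support of $\nu_\delta$ is compact, since it lies in a continuous image of a product of compact sets. The construction does not depend on the search.

*Step 2: the chance of entering the funnel.* Let $A_k(\theta)$ be the event $\min_{i\le N_k}|Y_i-\theta|<a_k/4$. Condition on the $\eta_l$ with $l\ne k$, and apply (3.1) with $x+\sum_{l\ne k}a_l\eta_l$ in place of $x$. Summing over $k$ gives

$$\int\sum_kP_{x+\xi}\big(A_k(x+\xi)\big)\,\nu_\delta(d\xi)\le\delta\quad\text{for every }x.\tag{3.2}$$

For all large $n$ there is a unique $k=k(n)$ with $a_{k+1}/4\le\sqrt{r_n}<a_k/4$. We have $k(n)\to\infty$ and $\lambda_n\le N_{k(n)}$, so

$$\{R_n(\theta)<\sqrt{r_n}\}\subset A_{k(n)}(\theta).\tag{3.3}$$

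Take $\nu=\nu_1$. For $\nu$-almost every $\xi$, the sum in (3.2) is finite. For such $\xi$, the Borel–Cantelli lemma and (3.3) show that almost surely $R_n(x+\xi)\ge\sqrt{r_n}$ for all large $n$. The exceptional set in (1.2) is Borel, because $P_\theta$ is a Markov kernel and the event in (1.2) is jointly Borel in $\theta$ and the history. This proves (a).

*Step 3: countably many targets.* By (3.2) with $x=x_j$ and $\delta=2^{-j}$, there is a point $\theta_j$ within $\varepsilon$ of $x_j$ such that

$$\sum_kP_{\theta_j}(A_k(\theta_j))\le2^{-j}.$$

Under any coupling, then, almost surely $A_k(\theta_j)$ occurs for only finitely many pairs $(j,k)$. Once $k(n)$ exceeds every $k$ appearing in these pairs, (3.3) gives $\inf_jR_n(\theta_j)\ge\sqrt{r_n}$. This proves (b). ∎

Lemma 3.1 will be reduced to a statement about deterministic rules in Euclidean space. Regard a Borel function $F:R^q\times R^s\to R$ as a family of questions $F(\alpha,\cdot)$ about a point $t\in R^s$. An *$N$-step rule over $F$* computes

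$$z_i=F\big(\alpha_i(z_1,\ldots,z_{i-1}),t\big),\qquad 1\le i\le N,$$

and returns a Borel function of $(z_1,\ldots,z_N)$. The $\alpha_i$ are arbitrary Borel maps, $\alpha_1$ being constant. The polynomials of degree at most $d$ form such a family, indexed by their coefficients.

**Lemma 3.2.** *Fix $N$, $d$ and $\kappa>0$. Let $U$ be uniform on the Euclidean unit sphere of $R^m$. Let $\beta_m$ be the supremum of $P\{|\langle U,V\rangle|\ge\kappa\}$ over all unit vectors $V=V(U)$ returned by $N$-step rules over the polynomials of degree at most $d$. Then $\beta_m\to0$ as $m\to\infty$.*

**Proof of lemma 3.1.** By the theorem of Dvoretzky (1961), for each $m$ there is a linear map $T:R^m\to B$ with

$$|u|_2/2\le|Tu|\le|u|_2\quad\text{for all }u.$$

Put $\eta=TU$, with $U$ as in lemma 3.2. Let $(v_l)$ be a dense sequence in the unit sphere of $R^m$. For $y\in B$, let $v(y)$ be the first $v_l$ with $|y-Tv_l|<1/4$, or $v_1$ if there is none. If $|y-TU|<1/4$, then such a $v_l$ exists, and $|U-v(y)|_2<1$. Hence, with $\theta=x+a\eta$ and $V_i=v((Y_i-x)/a)$,

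$$|Y_i-\theta|<a/4\quad\text{implies}\quad\langle U,V_i\rangle>1/2.\tag{3.4}$$

Let $P_\theta^0$ be the law of the search obtained by replacing each $Q_i$ by $Q_i^0$. By (2.2), $P_\theta\le d_1\cdots d_NP_\theta^0$ on events determined by $H_N$. Under $P_\theta^0$, each $W_i$ can be generated as a Borel function of $H_{i-1}$ and an independent uniform variable, with no reference to $\theta$. Add these uniform variables to the seed.

Now fix the enlarged seed, which is independent of $U$. Each history becomes a Borel function of the exact replies received so far. The function $u\mapsto p_i(x+aTu,h)$ is a polynomial of degree at most $d=\max_{i\le N}d_i$, and by interpolation its coefficients are Borel in $h$. So each $V_i$ with $i\le N$ is returned by a rule of the kind in lemma 3.2.

Take $\kappa=1/2$, use (3.4), and average over the seed. The left side of (3.1) is then at most $d_1\cdots d_N\,N\beta_m$, which is less than $\delta$ for large $m$. ∎

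To prove lemma 3.2, we show that a weak estimate in high dimension would give an arbitrarily accurate estimate in a fixed dimension. The next lemma rules this out. A set is *semialgebraic* if it is a finite Boolean combination of sets $\{P>0\}$ with $P$ a polynomial, and a function is semialgebraic if its graph is. Write $I=[0,1]$, and vol for Lebesgue measure.

**Lemma 3.3.** *Let $F:R^q\times R^s\to R$ be semialgebraic, and let $0\le N<s$. Let $\pi(F,N,\rho)$ be the supremum of*

$$\operatorname{vol}\{t\in I^s:|\hat t(t)-t|_\infty\le\rho\}$$

*over all $N$-step rules over $F$ with output $\hat t\in R^s$. Then $\pi(F,N,\rho)\to0$ as $\rho\to0$.*

**Proof of lemma 3.2.** Put $s=N+1$ and let $m>s$. Let $t$ be uniform on $I^s$, and put

$$u=u(t)=\frac{(1,t_1,\ldots,t_s)}{\sqrt{1+|t|_2^2}}\in R^{s+1},$$

with coordinates numbered $0,\ldots,s$. Independently of $t$, let $J:R^{s+1}\to R^m$ consist of the first $s+1$ columns of a Haar distributed orthogonal matrix. Then $U=Ju$ is uniform on the sphere. Apply the given rule to $U$ to obtain $V$, and write

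$$w=J^{\mathsf T}V=\langle U,V\rangle u+w',\qquad w'\perp u.$$

Given $t$, complete $u$ to an orthonormal basis $u,f_1,\ldots,f_s$ of $R^{s+1}$. Conditionally on $t$ and $U$, the vector $V$ is fixed, and each $Jf_l$ is uniform on the unit sphere of $U^\perp$. Therefore

$$E|w'|_2^2=\sum_{l=1}^sE\langle V,Jf_l\rangle^2\le\frac{s}{m-1}.\tag{3.5}$$

Define $\hat t_j=w_j/w_0$ for $1\le j\le s$, with $\hat t=0$ if $w_0=0$. Let $m$ be so large that $m^{-1/4}\le\kappa/(2\sqrt{s+1})$. Suppose that $|\langle U,V\rangle|\ge\kappa$ and $|w'|_2\le m^{-1/4}$. Since $u_0\ge1/\sqrt{s+1}$ and $u_j=t_ju_0$,

$$|w_0|\ge\frac{\kappa}{2\sqrt{s+1}},\qquad|w_j-t_jw_0|=|w'_j-t_jw'_0|\le2m^{-1/4}.$$

It follows that $|\hat t-t|_\infty\le\rho_m$, where $\rho_m=4\sqrt{s+1}\,m^{-1/4}/\kappa$.

If $p$ is a polynomial of degree at most $d$ on $R^m$, then $p\circ J$ is one on $R^{s+1}$. Thus, for each fixed $J$, the estimate $\hat t$ is returned by an $N$-step rule over the family

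$$F(\alpha,t)=p_\alpha(u(t)),$$

where $p_\alpha$ is the polynomial of degree at most $d$ on $R^{s+1}$ with coefficient vector $\alpha$. This family is semialgebraic, and it depends on neither $m$ nor $J$. Conditioning on $J$ gives $P\{|\hat t-t|_\infty\le\rho_m\}\le\pi(F,N,\rho_m)$. By (3.5) and Markov's inequality,

$$\beta_m\le\pi(F,N,\rho_m)+\frac{s\sqrt m}{m-1}.$$

The right side tends to 0 by lemma 3.3. ∎

The next two proofs use two standard facts (van den Dries, 1998, chapters 2 and 7). First, a set defined by a first order formula in semialgebraic sets and functions is semialgebraic; this is the Tarski–Seidenberg theorem. Second, a semialgebraic function on $R^s$ is $C^1$ on an open set whose complement has measure zero.

Call a closed cube $S$ *regular* for $f$ if $f$ is $C^1$ near $S$, and there are an index $j$ and a number $M\ge0$ such that

$$|\partial_jf|\ge M\quad\text{and}\quad\max_i|\partial_if|\le2M\quad\text{throughout }S.\tag{3.6}$$

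The following lemma is in the spirit of the uniform estimates in Yomdin and Comte (2004).

**Lemma 3.4.** *Let $F:R^q\times R^s\to R$ be semialgebraic and let $\delta>0$. There is an integer $K$ with the following property. Divide $I^s$ into $K^s$ congruent closed cubes. For every $\alpha$, the cubes that are not regular for $F(\alpha,\cdot)$ have total volume at most $\delta$.*

**Proof of lemma 3.3.** We use induction on $N$, for all $s>N$ and all $F$ together. When $N=0$ the output is constant, so $\pi(F,0,\rho)\le(2\rho)^s$.

Let $N\ge1$. For each $j\le s$ we first define a family of questions about $t'\in R^{s-1}$. Consider the points $t\in R^s$ with $F(\alpha,t)=z$ and $t_j\in[b,c]$ whose remaining coordinates are $t'$. If there is exactly one, call it $\psi_j(\alpha,z,b,c,t')$; otherwise put $\psi_j=0$. Set

$$F_j\big((\alpha',\alpha,z,b,c),t'\big)=F\big(\alpha',\psi_j(\alpha,z,b,c,t')\big).$$

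This function is semialgebraic, and depends only on $F$ and $j$.

Fix $\delta>0$ and take $K$ from lemma 3.4. Consider any $N$-step rule. Let $f=F(\alpha_1,\cdot)$ be its first question, and let $A$ be the set of $t\in I^s$ where its error is at most $\rho$. Let $S$ be a cube of the subdivision that is regular for $f$, with $j$ and $M$ as in (3.6).

If $M=0$, then $f$ is constant on $S$. The rule agrees on $S$ with an $(N-1)$-step rule over $F$, so

$$\operatorname{vol}(A\cap S)\le\pi(F,N-1,\rho).$$

Suppose $M>0$. Then $f$ is strictly monotone in $t_j$ on $S$. Let $[b,c]$ be the range of $t_j$ on $S$. For real $z$, let $A_z\subset I^{s-1}$ be obtained from $A\cap S\cap\{f=z\}$ by deleting the $j$th coordinate. For $t'\in A_z$, the original point is $\psi_j(\alpha_1,z,b,c,t')$.

Hold $z$ fixed and give it to the rule as its first reply. Replace each later question $\alpha'$ by the question $(\alpha',\alpha_1,z,b,c)$ of the family $F_j$, and delete the $j$th coordinate of the output. The result is an $(N-1)$-step rule over $F_j$ whose error is at most $\rho$ on $A_z$. Hence

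$$\operatorname{vol}(A_z)\le\pi(F_j,N-1,\rho)\quad\text{for every }z.$$

The map $t\mapsto(t',f(t))$ is injective and $C^1$ on $S$, and its Jacobian has absolute value at least $M$. By (3.6), $f(S)$ is an interval of length at most $2sM$. The change of variables formula gives

$$M\operatorname{vol}(A\cap S)\le\int_{f(S)}\operatorname{vol}(A_z)\,dz\le2sM\,\pi(F_j,N-1,\rho).$$

The factor $M$ cancels. Summing over the cubes, and taking the supremum over rules, we obtain

$$\pi(F,N,\rho)\le\delta+K^s\Big[\pi(F,N-1,\rho)+2s\max_j\pi(F_j,N-1,\rho)\Big].$$

Since $N-1<s-1$, the induction hypothesis applies to every term in the bracket. Let $\rho\to0$ and then $\delta\to0$. ∎

**Proof of lemma 3.4.** We begin with two observations. For a polynomial $P$ on $R^s$, let $\|P\|$ be its supremum norm on $I^s$, and put

$$h_D(\tau)=\sup\big\{\operatorname{vol}\{t\in I^s:|P(t)|\le\tau\}:\deg P\le D,\ \|P\|=1\big\}.$$

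The first observation is that $h_D(\tau)\to0$ as $\tau\to0$. Indeed, these normalized polynomials form a compact set. If $P_n\to P$ in this set and $\tau_n\to0$, then within $I^s$

$$\{|P_n|\le\tau_n\}\subset\{|P|\le\tau_n+\|P_n-P\|\},$$

and the volume of the larger set tends to $\operatorname{vol}\{P=0\}=0$.

The second observation concerns the sections of a semialgebraic set, obtained by fixing some of its coordinates. There is a $D$ such that the boundary of each section lies in the zero set of a nonzero polynomial of degree at most $D$. To see this, substitute the fixed coordinates into the defining polynomials, and multiply together those that do not become identically zero. Where the product is nonzero, all the defining signs are locally constant.

Suppose the sections lie in $R^s$, and normalize this polynomial so that $\|P\|=1$. Its gradient on $I^s$ is bounded in terms of $D$ and $s$. So there is a constant $C=C(D,s)$ such that $|P|\le C/K$ on every cube of the subdivision that meets the boundary of the section. Consequently

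$$\text{the cubes meeting the boundary of any one section have total volume}\le h_D(C/K).\tag{3.7}$$

Now let $G$ be the set of $(\alpha,t)$ such that $F(\alpha,\cdot)$ is $C^1$ near $t$. Put $g(\alpha,t)=\max_i|\partial F(\alpha,t)/\partial t_i|$ on $G$, and $g=0$ elsewhere. Both $G$ and $g$ are semialgebraic. We show that $g(\alpha,\cdot)$ has boundedly many orders of magnitude on most of $I^s$.

The graph of $g(\alpha,\cdot)$ has empty interior, so it lies in its own boundary. By the second observation there is a $D\ge1$, independent of $\alpha$, such that

$$\sum_{k=0}^Dc_k(t)\,g(\alpha,t)^k=0\quad\text{for all }t.\tag{3.8}$$

Here the $c_k$ are polynomials of degree at most $D$ that depend on $\alpha$ and are not all zero. Choose $\tau\in(0,1)$ with $(D+1)h_D(\tau)\le\delta/2$. Outside a subset of $I^s$ of volume at most $\delta/2$, every nonzero $c_k$ satisfies

$$\tau\|c_k\|<|c_k(t)|\le\|c_k\|.$$

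Take such a $t$, and suppose $g=g(\alpha,t)>0$. The terms of (3.8) are then not all zero. If $k$ and $l$ index the largest and second largest in absolute value, then

$$1\le\frac{|c_k(t)|g^k}{|c_l(t)|g^l}\le D.$$

Hence $g$ is within a factor $D/\tau$ of $(\|c_l\|/\|c_k\|)^{1/(k-l)}$. There are at most $(D+1)^2$ such numbers. It follows that, outside the exceptional set, $g(\alpha,\cdot)$ takes its values in a union of $L$ intervals $[M,2M]$ with $M\ge0$. The intervals depend on $\alpha$, but $L$ does not. The choice $M=0$ accounts for $g=0$.

Finally, consider the sets

$$\{t:(\alpha,t)\in G,\ \ M\le|\partial F(\alpha,t)/\partial t_j|=g(\alpha,t)\le2M\}.$$

They are sections of a single semialgebraic set, with parameters $(\alpha,M,j)$. For each $\alpha$, at most $sL$ of them cover all of $I^s$ except a set of volume at most $\delta/2$. By (3.7) we can choose $K$, independent of $\alpha$, so that the cubes meeting the boundary of one of these $sL$ sets have total volume at most $\delta/2$. Any other cube, being connected, lies either inside one of the $sL$ sets or inside the uncovered set. In the first case it is regular. ∎

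The proof of Theorem 1 is now complete. The next result shows that condition (2.1) cannot simply be dropped, even when the exact replies are distances to the target.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. There are an equivalent norm $\|\cdot\|$ on $B$, and a search whose only replies are $Z_i=\|Y_i-\theta\|$, such that*

$$P_\theta\{Y_4=\theta\}\ge1-\varepsilon\quad\text{whenever }\|\theta\|\le1.$$

*If $B$ is a Hilbert space, the norm can be chosen so that $|v|\le\|v\|\le(1+\varepsilon)|v|$ for all $v$.*

Independent repetitions of this search reach $\theta$ itself in finite time, almost surely. The idea of shifting at random into separated cells that carry distinct labels comes from Krieg, Novak and Ullrich (2027, Remark 5). Here it is carried out at all scales at once, and the labels are built into one norm.

**Proof.** Choose an inner product on $B$ whose norm satisfies $|v|_0\le|v|$. One may take $\langle v,v'\rangle=\sum_k2^{-k}\ell_k(v)\ell_k(v')$, where the $\ell_k$ are functionals of norm one that separate points. In a Hilbert space, use the given inner product. Let $e_1,e_2\in B$ be orthonormal, and let $(u_n)$ be a $|\cdot|_0$-dense sequence in $\{u\in B:|u|_0=1\}$. Put

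$$X=\sum_{n\ge1}2^{-n}X_n\,u_n/|u_n|,$$

where the $X_n$ are independent and uniform on $[-1,1]$. Then $|X|\le1$. Each $\langle X,u_n\rangle$ has a bounded density, since it has an independent, nondegenerate uniform summand. Choose $\tau_n\in(0,1)$ so that

$$P\{|\langle X,u_n\rangle-z|<12\tau_n\}\le\varepsilon2^{-n}\quad\text{for all real }z.\tag{3.9}$$

*Step 1: the labels.* Define the closed set

$$C=\{c\in B:|c|_0=1,\ |c-e_1|_0\le1/2,\ |\langle c,u_n\rangle|\ge\tau_n\text{ for all }n\}.$$

Choose $b_n>0$ with $b_n\le\varepsilon2^{-n}\tau_n^2$ and $b_{n+1}\le b_n/3$. For $c\in C$ put

$$\phi(c)=\sum_nb_n\,1\{\langle c,u_n\rangle>0\}\in[0,\varepsilon].$$

If $c\ne c'$ are in $C$, then $\langle c,c-c'\rangle>0>\langle c',c-c'\rangle$. So $\langle c,u_n\rangle$ and $\langle c',u_n\rangle$ have opposite signs for some $n$. Since $b_n>\sum_{l>n}b_l$, the map $\phi$ is injective. By the Lusin–Souslin theorem (Kechris, 1995, section 15), its range and its inverse are Borel.

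Every $n$ for which the signs differ satisfies $2\tau_n\le|c-c'|_0$. Therefore

$$|\phi(c)-\phi(c')|\le\tfrac12|c-c'|_0^2=1-\langle c,c'\rangle.\tag{3.10}$$

*Step 2: the norm and the trial points.* Let

$$Y_1=10e_1+X,\qquad Y_2=Y_1+200e_2,\qquad Y_3=Y_1-200e_2.$$

Choose a constant $\sigma\in(0,1]$ so that $\sigma|Y_i|\le1$ always holds for $i\le3$, and define

$$\|v\|=\max\Big\{\sigma|v|,\ |v|_0,\ \sup_{c\in C}(1+\phi(c))|\langle v,c\rangle|\Big\}.$$

This norm lies between $\sigma|v|$ and $(1+\varepsilon)|v|$. In the Hilbert case it is at least $|v|$.

*Step 3: decoding.* Let $\|\theta\|\le1$ and $v=Y_1-\theta$. Then $|v-10e_1|_0\le2$, so $8\le|v|_0\le12$. Also $\sigma|Y_i-\theta|\le2$, so the first term in the maximum affects none of the three replies.

For $c\in C$ we have $|\langle c,e_2\rangle|\le1/2$, and hence

$$(1+\phi(c))\,|\langle v\pm200e_2,c\rangle|\le\tfrac32\cdot112<188\le|v\pm200e_2|_0.$$

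Thus $Z_2$ and $Z_3$ equal $|v\pm200e_2|_0$. The parallelogram law gives $Z_2^2+Z_3^2=2|v|_0^2+80000$, which determines $|v|_0$.

The vector $c_0=v/|v|_0$ satisfies $|c_0-e_1|_0\le2/5$. By (3.9), it belongs to $C$ with probability at least $1-\varepsilon$. Suppose that it does. For every $c\in C$ we have $|c-c_0|_0\le1$, so $0<\langle c,c_0\rangle\le1$. By (3.10),

$$(1+\phi(c))\langle c,c_0\rangle\le\langle c,c_0\rangle+\phi(c)\le1+\phi(c_0),$$

with equality at $c=c_0$. Therefore $Z_1=|v|_0(1+\phi(c_0))$. Put

$$Y_4=Y_1-|v|_0\,\phi^{-1}\big(Z_1/|v|_0-1\big)$$

when this expression is defined, and $Y_4=0$ otherwise. This is a Borel function of $X,Z_1,Z_2,Z_3$, and it equals $\theta$ whenever $c_0\in C$. ∎

**Remarks 3.1.** (a) Exact distances of Kolmogorov type do not help a search. If $B=C[0,1]$ with the supremum norm, Theorem 1 also holds when (2.1) is replaced by $Z_i=|Y_i-\theta|$. Only lemma 3.1 needs a new proof.

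Partition $[0,1]$ into $m$ intervals, and let $f_l$ have norm one and vanish off the $l$th interval. Take $\eta=\sum_{l\le m}\pm f_l$, with independent fair signs. For fixed $y$, $x$ and $a$, the supremum of $|y-x-a\eta|$ over the $l$th interval depends only on the $l$th sign. So the norm $|y-x-a\eta|$ takes at most $2m$ values. Pass to $P_\theta^0$ and fix the seed as before. Each $Y_i$ with $i\le N$ then takes at most $(2m)^N$ values, and each value is within $a/4$ of at most one of the $2^m$ targets. The left side of (3.1) is thus at most $d_1\cdots d_N\,N(2m)^N2^{-m}$, which tends to 0.

(b) The bound on the degrees is needed if one $\nu$ is to serve for all searches. Given any Borel probability $\nu$ and any $n$, choose finitely many disjoint compact sets $K_l$ of diameter at most $r_n$ and total $\nu$-measure at least $1-2^{-n}$. By the Stone–Weierstrass theorem, some continuous polynomial is within $1/3$ of $l$ on $K_l$ for every $l$. Ask for its value at stage $n$, and take $Y_{n+1}$ in the set indicated. With $\lambda_n=n+1$, this gives $R_n(\theta)\le r_n$ for all large $n$, for $\nu$-almost every $\theta$. Whether (1.2) holds for unrestricted degrees, with $\nu$ depending on the search, is not settled here.

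(c) In (1.2), "Haar null" cannot be replaced by "of first category". Let $(Y_i)$ be a nonrandom dense sequence and let $\lambda_n\to\infty$. The set of $\theta$ with $R_n(\theta)<r_n$ infinitely often is a $G_\delta$ containing every $Y_i$, and so it is residual.
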